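# When Can Observations Replace Diversity in Cooperative Multi-Agent Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share one policy network can still take different roles if they can see one another, and experiments suggest that this removes the advantage of heterogeneous teams. We ask how much of that advantage a continuous shared policy can *guarantee* when $N$ agents occupy distinct states in $\mathbb R^d$, observe the whole team, and divide their effort among $M$ tasks. For the reward structures of Amir, Bettini and Prorok with a minimum over tasks, we obtain two sharp answers. For every convex sum-form task score, a large team guarantees asymptotically what it would earn if each agent had to split its effort evenly over $\min\{d,M\}$ tasks. For the min–max reward, the guarantee is exactly $1/\min\{d,\lceil M/s(N)\rceil\}$, where $s(N)$ is the least digit sum of $N$ in a prime base. In one explicit borderline case, the denominator rises by one in high dimension. Thus reward curvature creates a heterogeneity gain, and the state dimension and team size determine how much of it observations can recover.

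## 1 Introduction

A team can divide its labor in two ways. Its members can be built differently, or they can be built alike and choose roles by looking at each other. In multi-agent reinforcement learning (MARL), the second option is attractive because it needs only one network. When is it as good as the first?

Amir et al. (2026) provide a setting in which this question has a numerical answer. An inner aggregator $T$ turns the agents' efforts on a task into a score, and an outer aggregator $U$ turns the scores into a reward. They relate the curvature of these aggregators to the *heterogeneity gain* $R_{\rm het}-R_{\rm hom}$. They also report that, for $U=\min$ and $T=\max$, the empirical gain disappears as parameter-sharing agents are allowed to sense each other. Their theory does not cover this effect. We study its most favorable case, in which every agent sees everything, and compute the reward $R_{\rm obs}(d)$ that a continuous shared policy can secure at every configuration.

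**Theoretical Insights.** Agents can exchange places along a continuous path, so a shared policy must hand tasks over from one agent to another. In higher dimensions, more of these handovers can be forced to happen at once. Theorem 3.1 computes the cost for convex sum-form scores. For example, if a task's score is the mean squared effort on it, then as $N\to\infty$,

$$R_{\rm het}\to\frac1M,\qquad R_{\rm obs}(d)\to\frac1{M\min\{d,M\}},\qquad R_{\rm hom}=\frac1{M^2}.$$

Theorem 3.2 treats $T=\max$ for finite teams, where the answer depends on the arithmetic of $N$. With three tasks and $d\ge3$, a team of 52 agents recovers the entire gain, while a team of 53 recovers none of it.

### 1.1 Related Works

**Parameter Sharing in MARL.** Shared policies can fail when agents receive identical inputs (Fu et al., 2022), and roles inferred from observations can be brittle under noise (Bettini et al., 2023). Recent work studies heterogeneity through symmetry (Wang & Lawry, 2026) and action collapse in transformer policies (Thakur & Singhal, 2026). Our agents have distinct, noiseless inputs, so the losses we find come from continuity.

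**Continuous Equivariant Learning.** Point clouds in dimension at least two cannot be continuously ordered (Zhang et al., 2020; Dym et al., 2024). This rules out assigning roles by an exact ranking. It does not determine the best attainable reward, since a team can share tasks fractionally and may need far less than a ranking.

**Equivariant Topology.** When $N$ is a prime power, any $d-1$ equivariant features of $N$ points in $\mathbb R^d$ agree across all the points at some configuration (Cohen & Lusk, 1976; Karasev et al., 2014; Blagojević & Ziegler, 2014). Applying such results to the blocks of a base-$p$ expansion goes back to Vassiliev (1988); see also Karasev (2009).

The closest existence results are those of Blagojević & Ziegler (2014), Avvakumov et al. (2023), and Avvakumov & Kudrya (2021). In our language, they give conditions under which a policy can avoid *complete* homogeneity. We determine how far from homogeneity it can stay. For this, Lemma B.1 extends the degree-zero sphere maps of the latter two papers to a family of complexes that are generally not spheres.

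We borrow four ideas: removing obstructions with a null-homotopic self-map (Avvakumov & Karasev, 2021), induction over fixed sets (Oliver, 1975), transfer from Sylow subgroups (Özaydin, 1987), and bounding the number of ascent directions at a minimax level (Lazer & Solimini, 1988).

## 2 Problem Setting

Throughout, $N\ge M\ge2$. An allocation is a nonnegative $N\times M$ matrix $A=[r_{ij}]$ with row sums at most one. Writing $a_j$ for its columns, the reward is

$$R(A)=U\big(T(a_1),\dots,T(a_M)\big),$$

where $T$ and $U$ are symmetric and non-decreasing. Unused effort can be added to task 1, so we may restrict to the polytope $P$ of allocations with row sums one. The best reward is $R_{\rm het}$, and the best reward with identical rows is $R_{\rm hom}$.

**Shared Policies.** Let $X_{d,N}$ be the space of $N$-tuples of pairwise distinct states in $\mathbb R^d$. A *shared policy* is a continuous map $\pi:X_{d,N}\to P$ such that relabeling the agents permutes the rows in the same way. Each agent therefore applies one common continuous rule to its own state and the set of its teammates' states. We define

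$$R_{\rm obs}(d)=\sup_\pi\ \inf_{x\in X_{d,N}}R(\pi(x)).$$

Clearly $R_{\rm hom}\le R_{\rm obs}(d)\le R_{\rm het}$. Restricting a policy to a subspace shows that $R_{\rm obs}$ is non-increasing in $d$.

**MARL extension.** Suppose anonymous agents run a continuous deterministic controller under continuous, permutation-symmetric dynamics. Their allocation at any fixed time, as a function of the initial configuration, is a shared policy. Our upper bounds therefore apply to terminal rewards, even with memory and communication.

**Example.** Take $N=M=d=2$, and rotate the two agents by a half-turn about their midpoint. The difference $r_{11}-r_{21}$ changes sign, so at some angle the two rows coincide. Hence $R_{\rm obs}(2)=R_{\rm hom}$.

## 3 Analysis

We start with the sum-form aggregators covered by the convexity test of Amir et al. (2026), normalized by team size. All proofs are in Appendix B.

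**Theorem 3.1 (Dimension Law for Convex Sum-Form Aggregators).** *Let $U=\min$ and $T(a)=\frac1N\sum_i g(a_i)$, where $g:[0,1]\to\mathbb R$ is continuous, convex and non-decreasing, with $g(0)=0$. Put $b=\min\{d,M\}$ and $\kappa=b+M/N$, and let $p\le N$ be a prime. Then*

$$\frac{\kappa}{M}\,g\Big(\frac1\kappa\Big)\ \le\ R_{\rm obs}(d)\ \le\ \frac bM\,g\Big(\frac1b\Big)+\frac{N-p+1}{N}\,g(1).$$

*In particular, $R_{\rm obs}(d)\to\frac bM g(1/b)$ as $N\to\infty$.*

The limit is the reward of a balanced team in which everyone gives effort $1/b$ to each of $b$ tasks. At $d=1$ it is the limiting heterogeneous optimum $g(1)/M$. At $d\ge M$ it is the homogeneous optimum $g(1/M)$. If $g$ is strictly convex, each dimension in between causes a further loss.

When $T=\max$, a few well-placed agents can carry the whole team, and the exact team size matters.

**Definition 3.1 (Least Digit Sum).** Let $s_p(N)$ be the sum of the base-$p$ digits of $N$, and let $s(N)$ be the minimum of $s_p(N)$ over primes $p$. Call $(N,M)$ *borderline* if $s(N)$ divides $M$ and, for some prime $p$ attaining the minimum, $N$ has a base-$p$ digit larger than one.

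Note that $s(N)=1$ exactly when $N$ is a prime power.

**Theorem 3.2 (Guaranteed Min–Max Reward).** *Let $U=\min$ and $T=\max$, so that $R_{\rm het}=1$ and $R_{\rm hom}=1/M$.*

*(i) If $(N,M)$ is not borderline, then for every $d\ge1$,*

$$R_{\rm obs}(d)=\frac1{\min\{d,\lceil M/s(N)\rceil\}}.$$

*(ii) If $(N,M)$ is borderline, put $b=M/s(N)$. There is a threshold $d^*$, with $b+1\le d^*\le2(bN-M)$, such that the same formula holds for $d\le d^*$ and $R_{\rm obs}(d)=1/(b+1)$ for $d>d^*$.*

In the plane there are no exceptions: the guarantee is $1$ if $s(N)\ge M$, and $1/2$ otherwise. For any $d\ge2$, recovering the whole gain requires $s_2(N)\ge M$, and hence at least $2^M-1$ agents. A heterogeneous team needs only $M$.

*Table 1: Guaranteed min–max reward for $M=3$.*

| $N$ | $s(N)$ | $d=1$ | $d=2$ | large $d$ |
|---|---|---|---|---|
| 12 | 2 | 1 | 1/2 | 1/2 |
| 15 (borderline) | 3 | 1 | 1 | 1/2 |
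| 52 | 3 | 1 | 1 | 1 |
| 53 | 1 | 1 | 1/2 | 1/3 |

For other Schur-convex scores, we can say when observations help at all. This qualitative statement can also be derived from the sphere results cited in Section 1.1.

**Corollary 3.1 (When Observations Help).** *Let $M\ge3$. Let $T$ be continuous and strictly Schur-convex, and let $U$ be continuous and strictly increasing. Suppose some optimal homogeneous allocation in $P$ uses every task. Then $R_{\rm obs}(d)>R_{\rm hom}$ if and only if $d<M$ or $N$ is not a prime power.*

## 4 Discussion

Our results are consistent with the experiments of Amir et al. (2026), which measure average reward. A shared policy can rank agents by their first coordinate, assign optimal roles by rank, and fade all efforts to zero near ties. Under any absolutely continuous distribution of configurations, its expected reward tends to $R_{\rm het}$ as the fading region shrinks.

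Training can therefore make failures rare. Theorems 3.1 and 3.2 show how severe the worst failure must remain, whatever the network size or training budget. When a team must perform at every configuration, distinct networks or identifiers can have a benefit that full observability does not supply. Limitations are discussed in Appendix C.

## A Topological Preliminaries

Write $G=S_N$ and $W_q=\{w\in\mathbb R^q:\sum w_i=0\}$. All maps are continuous. An equivariant map into an $(n-1)$-connected space extends over free cells of dimension at most $n$. We also use four known results.

**(F1)** The space $X_{d,N}$ is $(d-2)$-connected, being the complement of finitely many subspaces of codimension $d$. It equivariantly deformation retracts onto a finite free $G$-complex $\mathcal F_{d,N}$ of dimension $(d-1)(N-1)$ (Blagojević & Ziegler, 2014, Theorem 3.13). It therefore suffices to construct policies on $\mathcal F=\mathcal F_{d,N}$.

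**(F2)** If $q$ is a power of a prime $p$ and $b\ge1$, the bundle over $X_{b+1,q}/S_q$ with fiber $W_q^{\oplus b}$ has nonzero Euler class with orientation-twisted $\mathbb F_p$ coefficients (Blagojević & Ziegler, 2014, Section 4). In their cell model, its cocycle is $1$ on the single orbit of top cells, and all coboundaries are divisible by $p$.

**(F3)** The $M$-tuples of probability vectors on $k\ge M$ points with pairwise disjoint supports form a $(k-M)$-dimensional, $(k-M-1)$-connected cell complex (Bárány et al., 1981).

**(F4)** Consider an open subset of a vector bundle over a compact metric space of dimension at most $D$. If all its fibers are nonempty and $(D-1)$-connected, it has a section. This is a special case of Michael (1956, Theorem 1.2), with openness supplying the semicontinuity and local connectivity hypotheses.

**Lemma A.1 (Forced Coincidences).** *Let $p$ be prime and $b\ge1$.*

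*(i) Partition the agents into blocks whose sizes are powers of $p$, allowing size one. Every $G$-map $\phi:X_{b+1,N}\to(\mathbb R^b)^N$ has a point at which $\phi_i$ is constant on each block.*

*(ii) There is no $\mathbb Z/p$-map from $\mathcal F_{b+1,p}$ to a free $\mathbb Z/p$-polyhedron of dimension less than $b(p-1)$.*

*Proof.* (i) Confine the blocks, of sizes $q_t$, to disjoint open balls. Subtracting block averages from $\phi$ gives a section of $\bigoplus_tW_{q_t}^{\oplus b}$ over $\prod_tX_{b+1,q_t}/S_{q_t}$. The Euler class is nonzero by (F2) and the Künneth formula, so the section has a zero.

(ii) Such a polyhedron maps equivariantly to the unit sphere of $W_p^{\oplus b}$, by dimension. This would make the Euler class vanish over $\mathcal F_{b+1,p}/(\mathbb Z/p)$. But the class in (F2) stays nonzero on this cover, whose degree $(p-1)!$ is prime to $p$. ∎

## B Formal Analysis

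### B.1 Proof of Theorem 3.1

**Upper bound.** By monotonicity we may take $d=b$. Put $y=\frac bMg(1/b)$. Convexity gives

$$g(r)\le Myr\quad(0\le r\le1/b),\qquad \sum_jg(r_{ij})\le g(1).\tag{1}$$

Fix a policy. Let $p$ *mobile* agents range over $\mathcal F_{b,p}$, and hold the others at distinct faraway states. Call a mobile agent *focused* if one of its efforts exceeds $1/b$.

Suppose first that some configuration has fewer than $b$ focused agents. By (1), the mean task score there is at most $y+\frac{N-p+b-1}{NM}g(1)$, which proves the bound.

Otherwise $b\ge2$. By compactness, there is an $\varepsilon>0$ such that at least $b$ mobile agents always have an effort of at least $1/b+\varepsilon$. Let $\rho_i\le1/b$ be the $b$-th largest effort of mobile agent $i$, and set

$$z_{ij}=\min\{1,(r_{ij}-\rho_i)_+/\varepsilon\}.$$

Each row of $z$ has at most $b-1$ nonzero entries, and at least $b$ entries of $z$ equal one. Hence $z$ lies in the skeleton of $[0,1]^{p\times M}$ of dimension

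$$(b-1)p-b<(b-1)(p-1).$$

Cyclic permutation of the rows acts freely except where all rows agree. By Lemma A.1(ii), all rows of $z$ agree at some configuration.

At that configuration, the set $J=\{j:r_{ij}\le\rho_i\}$ is nonempty and is the same for all mobile agents. The efforts of such an agent on $J$ are its $|J|$ smallest. They are each at most $1/b$ and average at most $1/M$. By (1), the mean score over $J$ is at most $y+\frac{N-p}Ng(1)$, which again proves the bound.

**Lower bound.** If $d\ge M$, the uniform allocation suffices, because $\kappa g(1/\kappa)$ is non-increasing in $\kappa$. So let $b=d$.

Both sides of the bound are continuous under uniform approximation of $g$. Replacing $g$ by a Bernstein polynomial plus a small multiple of $r^2$, we may assume that $g$ is smooth and strictly increasing, with $g''\ge\gamma>0$.

Write $T_j=T(a_j)$, $\bar T=\frac1M\sum_jT_j$, $D=(d-1)(N-1)$ and $y^*=R_{\rm obs}(d)$. Suppose the bound fails, and choose

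$$y^*<y_1<y_2<\tfrac\kappa Mg(1/\kappa).$$

We will improve a nearly optimal policy by a fixed amount.

*Step 1: many directions raise the mean score.* By Jensen's inequality, an allocation in $P$ with at most $\kappa N=dN+M$ positive entries has $\bar T\ge\frac\kappa Mg(1/\kappa)$. By compactness, there is then a $\delta>0$ such that every allocation in $P'=\{\bar T\le y_2\}$ has more than $dN+M$ entries of size at least $\delta$.

For $A\in P'$, define a linear map on $v\in\mathbb R^{N\times M}$ by

$$\Lambda_Av=\Big(\big(\textstyle\sum_jv_{ij}\big)_i,\ \big(\sum_ig'(r_{ij})v_{ij}\big)_j,\ \big((\delta-r_{ij})_+v_{ij}\big)_{i,j}\Big).$$

Its kernel has dimension at least $(dN+M+1)-N-M\ge D+1$. For a unit vector $v$ in the kernel and $0\le t\le\delta$, the matrix $A'=A+tv$ lies in $P$, and

$$T_j(A')\ge T_j(A)\ \text{ for all }j,\qquad \bar T(A')\ge\bar T(A)+\frac{\gamma t^2}{2NM}.\tag{2}$$

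Let $\Pi$ be the nearest-point projection onto $P$, and fix $\eta>0$. By compactness, there is a $\theta>0$ such that (2) holds up to error $\eta$ for $A'=\Pi(A+tv)$, whenever $\|v\|=1$ and $\|\Lambda_Av\|<\theta$.

*Step 2: choose a direction continuously.* Take a policy $\pi$ on $\mathcal F$ with all scores at least $y^*-\eta$. The set $\{v:\|\Lambda_Av\|<\theta\|v\|\}$ is the positive set of a quadratic form with at least $D+1$ positive eigenvalues. It is thus homotopy equivalent to a sphere of dimension at least $D$. Applying (F4) over $\pi^{-1}(P')/G$ and normalizing gives an equivariant unit field $v(x)$ with $\|\Lambda_{\pi(x)}v(x)\|<\theta$.

Let $t(x)\in[0,\delta]$ be a continuous function of $\bar T(\pi(x))$, equal to $\delta$ up to $y_1$ and to $0$ from $y_2$ on. Then $\pi_\eta=\Pi(\pi+tv)$, extended by $\pi$ elsewhere, is a policy. It satisfies

$$T_j\ge y^*-2\eta\ \text{ for all }j,\qquad\bar T\ge y^*+c-2\eta,\tag{3}$$

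where $c=\min\{\gamma\delta^2/(2NM),\,y_1-y^*\}$ does not depend on $\eta$.

*Step 3: share the surplus.* Put $\lambda_j=(T_j-y^*)_+/(2g'(1))\le1/2$, and define a $G$-map $\Theta:P\to P$ by

$$\Theta(A)_{ij}=(1-\lambda_j)r_{ij}+\frac1M\sum_k\lambda_kr_{ik}.$$

Consider the compact set $C$ on which every $T_j\ge y^*$ and $\bar T\ge y^*+c$. On $C$, a score above $y^*$ falls by at most $g'(1)\lambda_j$, and so stays above $y^*$. A task with score exactly $y^*$ loses no effort and gains some, so its score rises.

Hence, for some $c'>0$, we have $R\circ\Theta\ge y^*+c'$ on a neighborhood of $C$. By (3), $\pi_\eta$ takes values in that neighborhood when $\eta$ is small. The policy $\Theta\circ\pi_\eta$ contradicts the definition of $y^*$.

Finally, the limit follows by taking the largest prime $p\le N$, since $p/N\to1$. ∎

### B.2 The Slot Complex

Fix $b\ge1$ and give each agent $b$ slots. Let $Y$ consist of all tuples $(\mu_1,\dots,\mu_M)$ of probability vectors on $[N]\times[b]$ with pairwise disjoint supports. The group $G$ permutes the agents' *rows* $(\mu_j(i,c))_{j,c}$. The formula

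$$r_{ij}=\frac1b\sum_{c=1}^b\frac{\mu_j(i,c)}{\|\mu_j\|_\infty}\tag{4}$$

gives row sums at most one and column maxima at least $1/b$. So a $G$-map $\mathcal F\to Y$ yields a policy with min–max reward at least $1/b$.

**Lemma B.1 (Dimension-Free Policies).** *Suppose that $b\,s_p(N)\ge M$ for every prime $p$, with equality only if all base-$p$ digits of $N$ are at most one. Then every finite free $G$-complex has a $G$-map to $Y$.*

*Proof.* We construct a $G$-map $Y\to Y$ that is null-homotopic as an ordinary map. Subdivide $Y$ barycentrically, so that fixed sets are subcomplexes. All maps below are taken cellular.

For a partition $\lambda$ of the agents into $k$ blocks, let $Y^\lambda$ be the set where rows agree within each block. Summing over blocks identifies it with the complex of (F3) on $bk$ points. It is empty if $bk<M$. Otherwise it has dimension $bk-M$ and is $(bk-M-1)$-connected. Let $Y_k$ be the union of the $Y^\lambda$ with at most $k$ blocks. Every $G$-self-map of $Y_k$ preserves each of these sets.

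Call $\lambda$ a *$p$-partition* if its block sizes are powers of $p$. Repeatedly merging $p$ equal blocks shows that it has at least $s_p(N)$ blocks, with equality only for the base-$p$ expansion. In particular, $Y^\lambda\ne\emptyset$ for every $p$-partition.

We prove the following by induction on $k$.

> There is a $G$-map $f:Y_k\to Y_k$ that is zero on $\tilde H_*(Y^\lambda;\mathbb F_p)$ for every prime $p\le N$ and every $p$-partition $\lambda$ with at most $k$ blocks.

*Base cases.* If $bk<M$, there is nothing to prove. If $bk=M$, then $Y_k$ is a disjoint union of finite sets $Y^\lambda$. By hypothesis, a $p$-partition with $k$ blocks has distinct block sizes, so its stabilizer acts trivially on $Y^\lambda$. We can therefore equivariantly collapse each such $Y^\lambda$ to one of its points. Use the identity on the others.

*Inductive step.* Let $n=bk-M\ge1$, and let $f$ be given on $Y_{k-1}$. Fix $\lambda$ with $k$ blocks. Put $K=Y^\lambda$ and $L=H_n(K;\mathbb Z)$, and let $\Gamma$ be the group of size-preserving permutations of the blocks. It acts freely outside $K\cap Y_{k-1}$, which has dimension less than $n$. Since $K$ is $(n-1)$-connected, the restriction of $f$ extends to a $\Gamma$-map $h:K\to K$.

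For $\varphi\in\operatorname{End}(L)$, write $\mathrm{Nm}_\Gamma\varphi=\sum_{w\in\Gamma}w\varphi w^{-1}$ and call this a *norm*.

*Claim 1. A $\Gamma$-self-map of $K$ can be altered inside the $n$-cells so as to subtract any norm from its action on $L$.*

The cycles $L$ are a direct summand of the abelian group $C_n(K)$. Extend $\varphi$ to $\tilde\varphi:C_n(K)\to L$, and put $\Phi=\sum_ww\tilde\varphi w^{-1}$. Choose one $n$-cell $\sigma$ in each orbit; these orbits are free. Pinch a sphere off $\sigma$ and map it to a representative of $-\Phi(\sigma)$, using surjectivity of the Hurewicz map. Extending equivariantly changes the chain map by $-\Phi$, which proves the claim.

*Claim 2. If $\lambda$ is a $p$-partition, then $h_*^m$ is a norm modulo $p$ for all large $m$.*

Use $\mathbb F_p$ coefficients. Let $u$ be the action of $h$ on $\bar L=L/pL$, and let $S$ be a Sylow $p$-subgroup of $\Gamma$. It suffices to show $u^m=\mathrm{Nm}_S\varphi$, because then $[\Gamma:S]u^m=\mathrm{Nm}_\Gamma\varphi$. This is immediate if $S$ is trivial.

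Otherwise let $\Sigma=\bigcup_{1\ne Q\le S}K^Q$. Merging the blocks in each $Q$-orbit shows that $K^Q=Y^\nu$ for a $p$-partition $\nu$ with fewer than $k$ blocks. So $K^Q$ is nonempty, and $h$ is zero on its reduced homology. These sets are closed under intersection. By Mayer–Vietoris and induction on the number of sets, $h$ is nilpotent on $\tilde H_*(\Sigma)$.

For $Z=K$ or $\Sigma$, consider the Tate hypercohomology

$$\mathcal H^*(Z)=\hat H^*\big(S;\operatorname{Hom}(\tilde C_*(Z),\bar L)\big)$$

(see Brown, 1982, Chapters VI and VII). The relative chains $C_*(K,\Sigma)$ are free over $\mathbb F_pS$, so $\mathcal H^*(K)\cong\mathcal H^*(\Sigma)$, compatibly with $h$. There is also a natural spectral sequence with finitely many rows,

$$\hat H^i\big(S;\operatorname{Hom}(\tilde H_j(Z),\bar L)\big)\Rightarrow\mathcal H^{i+j}(Z).$$

For $Z=\Sigma$, it shows that $h$ acts nilpotently on $\mathcal H^*$. For $Z=K$, it has a single row and gives

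$$\mathcal H^n(K)=\operatorname{End}_S(\bar L)\,/\,\mathrm{Nm}_S\operatorname{End}(\bar L),$$

with $h$ acting by composition with $u$. Applying nilpotence to the class of the identity proves the claim.

Now take $m$ large enough for all $\lambda$ with $k$ blocks and all $p\le N$. By Claim 2 and the Chinese remainder theorem, $h_*^m$ is congruent to one integral norm modulo every $p\le N$ for which $\lambda$ is a $p$-partition. Subtract that norm from $h^m$ using Claim 1.

Do this for one $\lambda$ in each $G$-orbit and extend equivariantly. Distinct sets $Y^\lambda$ with $k$ blocks meet only inside $Y_{k-1}$, where all the new maps equal $f^m$. They therefore glue, completing the induction.

*Conclusion.* The partition into singletons is a $p$-partition for every $p$. So for $k=N$ and $n=bN-M$, the action of $f$ on $H_n(Y;\mathbb Z)$ is divisible by every prime $p\le N$. Some power of it equals $N!\,\varphi$ with $\varphi$ equivariant. This is $\mathrm{Nm}_G\varphi$, and Claim 1 removes it.

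We have $n\ge2$. Indeed, $n\ge b(N-s_2(N))\ge2$ when $N\ge4$, and for $N\in\{2,3\}$ the hypothesis forces $b\ge M$. Thus $Y$ is homotopy equivalent to a simply connected wedge of $n$-spheres, and the resulting $G$-map $f_0$ is null-homotopic.

Finally, suppose a $G$-map to $Y$ is defined on a skeleton of a finite free complex. After composing with $f_0$, it is null-homotopic on the boundary of each cell of the next dimension, and so extends. Induct on skeleta. ∎

### B.3 Proof of Theorem 3.2

Write $s=s(N)$.

**Recording the tasks.** Suppose a policy always earns at least $\frac1{b+1}+\varepsilon$, where $1\le b\le M$ and $\varepsilon>0$. Set

$$z_{ij}=\min\Big\{1,\big(r_{ij}-\tfrac1{b+1}\big)_+/\varepsilon\Big\}.$$

Each row has at most $b$ nonzero entries, and each column contains a one. So $z/b$ yields a policy earning $1/b$, which shows that

$$R_{\rm obs}(d)>\tfrac1{b+1}\ \Longrightarrow\ R_{\rm obs}(d)\ge\tfrac1b.\tag{5}$$

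Let $\phi_i\in\mathbb R^b$ list the $b$ largest of the numbers $1z_{i1},2z_{i2},\dots,Mz_{iM}$ in decreasing order. Then $\phi$ is a $G$-map, and

$$\text{each of }1,\dots,M\text{ always occurs as a coordinate of some }\phi_i.\tag{6}$$

**Upper bound.** Suppose $b<d$ and $bs<M$. Apply Lemma A.1(i) to the $s$ blocks of a minimal prime-base expansion of $N$. At some configuration, $\phi$ has at most $bs<M$ distinct coordinates, contradicting (6). So $R_{\rm obs}(d)\le1/(b+1)$ for every such $b$. Together with $R\le1$, this gives

$$R_{\rm obs}(d)\le1/\min\{d,\lceil M/s\rceil\}.$$

**Lower bounds.** With $b=d$, the complex $Y$ is $(dN-M-1)$-connected, and $\dim\mathcal F=(d-1)(N-1)\le dN-M$. Hence $\mathcal F$ maps equivariantly to $Y$, and (4) gives $R_{\rm obs}(d)\ge1/d$.

If $(N,M)$ is not borderline, Lemma B.1 applies with $b=\lceil M/s\rceil$. This proves (i).

For the rest of the proof, let $(N,M)$ be borderline, $b=M/s$ and $n=bN-M=b(N-s)$. Lemma B.1 applies with $b+1$ slots. By (5) and the upper bound, $R_{\rm obs}(d)\in\{1/b,\,1/(b+1)\}$ for $d\ge b$. By monotonicity, it remains to treat $d=b+1$ and $d=2n+1$.

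**The value is $1/b$ at $d=b+1$.** Here $s\ge2$, so $N\ge6$ and $s\le\log_2(N+1)\le N/2$. Therefore $n\ge3$ and

$$\dim\mathcal F=b(N-1)\le2n-1.$$

We use the $b$-slot complex $Y$ and work first with stable $G$-maps. Write $c_Z:Z_+\to S^0$ for the collapse map.

A Sylow $p$-subgroup $H_p$ of $G$ has $s_p(N)$ orbits on the agents, so it fixes a point of $Y$. Composing the transfer with the orbit map gives

$$\alpha_p:S^0\to(G/H_p)_+\to Y_+,$$

and $c_Y\alpha_p$ has underlying degree $[G:H_p]$. These indices have greatest common divisor one. So some integer combination $\alpha$ of the $\alpha_p$ makes $\omega=c_Y\alpha$ have underlying degree one. Since $\mathcal F$ is free, $\omega\wedge\mathrm{id}$ is a stable $G$-equivalence of $\mathcal F_+$. The stable map

$$\beta=\alpha\,c_{\mathcal F}\,(\omega\wedge\mathrm{id})^{-1}:\mathcal F_+\to Y_+$$

then satisfies $c_Y\beta=c_{\mathcal F}$.

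Let $\mathcal Q$ be the homotopy fiber over the unit of the map $\Omega^\infty\Sigma^\infty Y_+\to\Omega^\infty\Sigma^\infty S^0$ of equivariant infinite loop spaces. The last identity gives a $G$-map $\mathcal F\to\mathcal Q$.

Forgetting the action, the natural $G$-map $Y\to\mathcal Q$ is equivalent to the stabilization $Y\to\Omega^\infty\Sigma^\infty Y$. It is $(2n-1)$-connected by Freudenthal's theorem. As $\mathcal F$ is free of dimension at most $2n-1$, our map lifts to $Y$ up to $G$-homotopy. Now apply (4).

**The value is $1/(b+1)$ at $d=2n+1$.** Suppose not, and take $\phi$ as in (6) on $X=X_{d,N}$. Choose a prime $p$ witnessing that $(N,M)$ is borderline. It is odd, and among the $s$ blocks of its expansion, two blocks $B_1,B_2$ have equal size.

Let $E\le G$ be a product of elementary abelian $p$-groups, one acting regularly on each block. Choose $\tau\in G$ that exchanges $B_1$ and $B_2$, fixes the other agents, and normalizes $E$. Let $V\subset(\mathbb R^b)^N$ consist of the tuples with zero sum on each block. Then $\dim V=n$ and $V^E=0$. Let $\psi:X\to V$ be the orthogonal projection of $\phi$.

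Where $\psi=0$, the block values of $\phi$ have $bs=M$ coordinates in total. By (6), these are all distinct. Comparing the first coordinates on $B_1$ and $B_2$ therefore splits $\psi^{-1}(0)$ into disjoint closed $E$-invariant sets $Z_+$ and $Z_-$, exchanged by $\tau$.

By excision, the pullback of the Thom class of $V$ splits into classes supported on $Z_+$ and $Z_-$. Their images $e_\pm\in H^n(X/E;\mathbb F_p)$ satisfy

$$e_++e_-=e(V),\qquad e_+e_-=0,\qquad\tau^*e_+=\pm e_-.$$

By (F1), $H^i(E;\mathbb F_p)\to H^i(X/E;\mathbb F_p)$ is bijective for $i=n$ and injective for $i=2n$. So these identities hold in $H^*(E;\mathbb F_p)$.

Modulo nilpotents, this ring is a polynomial ring. Hence one of $e_\pm$ is nilpotent. Applying $\tau^*$ shows that both are, and so $e(V)$ is nilpotent. But $V^E=0$, so $e(V)$ is a product of nonzero linear forms in the polynomial generators. This contradiction proves (ii). ∎

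For $M=2$, this last step concerns $N=2p^k$, the case raised in Question 1.6 of Avvakumov & Kudrya (2021).

### B.4 Proof of Corollary 3.1

If $d\ge M$ and $N$ is a prime power, apply Lemma A.1(i) to each agent's first $M-1$ efforts. Every policy is homogeneous at some configuration, so $R_{\rm obs}(d)=R_{\rm hom}$.

Otherwise $d\le M-1$ or $s(N)\ge2$. Since $\lfloor M/2\rfloor+1\le M-1$, Theorem 3.2 gives a policy $A(x)$ whose min–max reward exceeds $1/M$ everywhere. Such a policy is never homogeneous.

Let $\bar A(x)$ replace every row of $A(x)$ by the mean row, and let $A_0$ be a positive optimal homogeneous allocation. For small $\varepsilon>0$, the map $A_0+\varepsilon(A(x)-\bar A(x))$ is a policy. Its column sums are those of $A_0$, and at least one column is non-constant. By strict Schur-convexity of $T$ and strict monotonicity of $U$, its reward exceeds $R_{\rm hom}$. The margin is uniform on the compact complex $\mathcal F$. ∎

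## C Limitations and Open Questions

**Scope.** Our results concern worst-case rewards of deterministic continuous policies. The lower bounds prove existence, without bounding network size or showing that training finds such a policy.

**Open questions.**

1. *Where is the borderline threshold?* Theorem 3.2 gives the reward on both sides of $d^*$, but only bounds $d^*$ itself.
2. *What happens for other outer aggregators?* Our sharp values are for $U=\min$, and Corollary 3.1 is only qualitative.
3. *How frequent must failures be?* Under a Lipschitz constraint, every bad configuration has a neighborhood of nearly equally bad ones. We do not know the optimal trade-off between this constraint and average reward.
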